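# Testing LLM responses against a list of rewordings: the optimal budget for a convex composite null

Claude

*Autonomous unpublished manuscript*

## Abstract

Rewording a query changes the response distribution of a generative model, so a new query should be compared with a whole list of rewordings. We test whether its response distribution is a mixture of the unknown response distributions of $m$ listed rewordings. Suppose responses take $k\ge2$ values and the alternative is at total variation distance at least $\delta$ from every mixture, where $\delta\le1/21$. We prove that the number of model calls needed for error probabilities $1/10$ is, up to absolute constants,
$$\frac{m}{\delta^2}+\frac{\sqrt{mk}}{\delta^2}+\frac{m^{1/3}k^{2/3}}{\delta^{4/3}}.$$
An explicit test attains this budget by choosing its queries adaptively. For $k\ge3$, every allocation fixed in advance needs at least order $m\sqrt k/\delta^2$ calls. For an arbitrary alternative on a finite response space, we bound the budget on both sides by the cost of ordinary two-sample testing. The lower bound is the cost of size $e^{-2m}$ and power $1/2$, up to a constant. The upper bound is the cost of making both errors $e^{-m}$, up to logarithmic factors.

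## 1 Introduction

A language model may recommend Rome more often when asked "Which city should I visit in Italy?" than when asked "What Italian city should I visit?". Suppose a user wants to know whether adding "I use a wheelchair" changes the recommendation. Rejecting equality of two response distributions says little, because with enough samples the harmless rewording is rejected too.

Acharyya, Priebe and Helm (2025) address this by placing the harmless rewordings in the null hypothesis. For binary responses, they enlarge the unknown set of null probabilities to the smallest interval containing it. Their test gives every sampled rewording the same number of calls, and their analysis assumes uniformly distributed null probabilities. They leave open how to handle general responses, how to drop uniformity, and whether more intelligent sampling reduces the cost.

We answer these questions for a finite list of rewordings. The analogue of their interval is the convex hull of the null response distributions. It consists of the distributions obtainable by picking a harmless rewording at random.

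Our main result is the exact order of the budget in total variation (Theorem 4). For fixed $\delta$ and $m\le k$, protection against $m$ rewordings costs only a factor of order $m^{1/3}$ more than comparing two queries. Once $m\gg k^{1/4}$, the average rewording receives far fewer than $\sqrt k$ calls, which is too few even to test it against the uniform distribution. Theorems 3 and 6 explain the rate. For any notion of difference, they relate a null with $m$ rewordings to a two-sample test at a level exponentially small in $m$.

### 1.1 Problem Statement

Let $\mathcal X$ be a finite response space, such as a set of answers, bounded-length strings, or their embeddings. The user lists rewordings $q_1,\dots,q_m$ and a test query $q'$. Their response distributions $F_1,\dots,F_m$ and $F'$ are unknown and arbitrary. Each call submits one query and returns a fresh independent response.

For a probability vector $w$ on $[m]$, put $F_w=\sum_iw_iF_i$. Let $\mathcal A$ be the set of pairs of distributions that the user regards as different. We test
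$$H_0:\ F'=F_w\text{ for some }w\qquad\text{vs.}\qquad H_A:\ (F_w,F')\in\mathcal A\text{ for all }w.\tag{1}$$
The principal case is $|\mathcal X|=k$ and $\mathcal A=\mathcal A_{k,\delta}=\{(P,Q):\mathrm{TV}(P,Q)\ge\delta\}$.

**Notation.** We write $[m]=\{1,\dots,m\}$ and $Pg=\sum_xP(x)g(x)$. Logarithms are natural. The letters $c,C$ denote positive absolute constants that may change between occurrences. Set
$$R(m,k,\delta)=m\delta^{-2}+\sqrt{mk}\,\delta^{-2}+m^{1/3}k^{2/3}\delta^{-4/3}.$$

## 2 Preliminaries

### 2.1 Tests with a budget

**Definition 1.** A test has budget $\nu$ if it always makes at most $\nu$ calls. It may randomize and may use earlier responses to choose each query. We write $\nu^*(m,\mathcal A)$ for the least budget of a test of (1) whose worst-case Type-I and Type-II error probabilities are at most $1/10$.

Majority voting reduces both errors to $\alpha$ at a further factor $O(\log(1/\alpha))$.

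**Definition 2.** A two-sample test with $n$ observations sees $n$ independent pairs $(B,X)$. Here $B$ is a fair sign, $X\sim P$ if $B=+1$, and $X\sim Q$ if $B=-1$. Its size is its largest rejection probability over $P=Q$. Its power is its smallest rejection probability over $(P,Q)\in\mathcal A$.

### 2.2 Statistical methods for prompt perturbations

Besides the interval test above, Helm and Priebe (2026) give a permutation test for binary generative surveys with perturbed prompts. Their null concerns an average over perturbations. In (1), the mixing weights are unknown.

### 2.3 Testing mixtures of unknown distributions

The closest result is due to Aliakbarpour, Kumar and Rubinfeld (2019). They determine the budget in total variation for $m=2$, and Theorem 4 determines it for all $m$. Chau et al. (2024) study the same null using kernel tests on samples given in advance. Niss, Sun and Tewari (2022) and Qiao and Tewari (2023) study adaptive convex hull membership for mean vectors. Stochastic game solving, as in Haghtalab, Jordan and Zhao (2022), leads to a budget of order $(m+k)/\delta^2$ up to logarithms. That is linear in $k$.

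Diakonikolas et al. (2021, Theorem 1.2) show that $\Theta(R(L,k,\delta))$ observations are necessary and sufficient for two-sample testing against $\mathcal A_{k,\delta}$ with both errors $e^{-L}$. They also obtain a rate similar to ours for a different null, namely that $m$ distributions are all equal.

### 2.4 Techniques from earlier work

Our test uses betting (Shekhar and Ramdas, 2021) and the pilot-sample flattening of Diakonikolas and Kane (2016). Its sampler is in the spirit of Blackwell (1956). It combines implicit normalization (Audibert and Bubeck, 2009) with separate exploration calls (Avner, Mannor and Shamir, 2012). Hsu and Shekhar (2025) select data sources to help a bettor, whereas our sampler selects them to oppose one.

The hard distributions in our lower bounds adapt those of Paninski (2008) and Diakonikolas and Kane (2016). Theorem 3 passes through likelihood-free testing, whose relation to two-sample testing is studied by Gerber and Polyanskiy (2024). Theorem 6 uses the analysis of posterior sampling by potentials and minimax duality (Russo and Van Roy, 2016; Lattimore and Szepesvári, 2019).

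## 3 Methodology

A bettor sees a response and bets on whether it came from a rewording or from $q'$. A sampler adjusts the mixture of rewordings to keep the bettor's wealth small. We reject when the sampler fails.

**Algorithm 1: SteeredTest(bettor, $\alpha$).** Start with scores $L=0\in\mathbb R^m$ and wealth $K_0=1$. In round $t=1,2,\dots$:

1. Put $z_i=(e^{L_i+\lambda}-1)^{-1}$, where $\lambda>-\min_iL_i$ is the unique number giving $\sum_iz_i=m$. Set $w_t=z/m$.
2. The bettor uses the past to choose $g_t:\mathcal X\to[-\frac12,\frac12]$. Put $\tilde g_t=g_tK_{t-1}/(1+K_{t-1})$.
3. Draw a fair sign $B_t$. If $B_t=+1$, call $q_i$ with $i\sim w_t$; otherwise call $q'$. With response $X_t$, set $K_t=K_{t-1}(1+B_tg_t(X_t))$.
4. Draw $j\in[m]$ with probability $(1+z_j)/(2m)$ and call $q_j$. With response $X_t'$, add $\tilde g_t(X'_t)/(12(1+z_j))$ to $L_j$.
5. Reject if $\log(1+K_t)\ge18m/\alpha$.

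Each round uses two calls and solves one monotone scalar equation. The response in Step 4 does not enter the wealth, so the sampler can explore poor rewordings without enriching the bettor.

### 3.1 Proposed test for $k$ possible responses

**Algorithm 2: MixtureTest($n$), for $n\ge16m$.**

1. Call $q'$ a total of $r=\min\{n,\max(k,m)\}$ times. Let $Y_x$ count the occurrences of response $x$, and define $\theta_x>0$ by
$$\theta_x^2=\max\Big\{\frac{\sqrt{mr}}{n(1+Y_x)},\ \frac mn\Big\}.$$
2. Run Algorithm 1 for at most $n$ rounds with $\alpha=1/10$ and
$$g_t(x)=\tanh(\theta_x)\tanh(\theta_xD_{t-1}(x)),\qquad D_t(x)=\sum_{s\le t}B_s\mathbf 1\{X_s=x\}.$$
3. Accept if no rejection has occurred.

This test makes at most $3n$ calls. If $N_t(x)$ counts the occurrences of $x$ among $X_1,\dots,X_t$, the addition formula for $\cosh$ gives
$$K_t=\prod_x\frac{\cosh(\theta_xD_t(x))}{(\cosh\theta_x)^{N_t(x)}}.\tag{2}$$

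## 4 Theoretical Results

All proofs are in the Appendix.

### 4.1 Control over size

**Theorem 1.** *Under $H_0$, for every bettor, the probability that Algorithm 1 ever rejects is at most $\alpha$.*

Thus the test may be stopped at any time, and any classifier trained on past responses may serve as the bettor.

### 4.2 Control over power

**Theorem 2.** *Let $|\mathcal X|=k$, $0<\delta\le1$ and $n\ge C\,R(m,k,\delta)$. If $\mathrm{TV}(F_w,F')\ge\delta$ for all $w$, then Algorithm 2 rejects with probability at least $9/10$.*

The difficulty is that the sampler sees the noise and can try to cancel it. A union bound over its possible allocations would lose a logarithm. The proof instead uses that the sampler controls only $m$ directions.

### 4.3 The optimal budget

Every test of (1) yields a two-sample test of exponentially small size.

**Theorem 3.** *For every $\mathcal A$ with $\nu^*(m,\mathcal A)<\infty$, there is a two-sample test with at most $C\nu^*(m,\mathcal A)$ observations, size at most $e^{-2m}$, and power at least $1/2$.*

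This leads to our main result.

**Theorem 4.** *For all $m\ge1$, $k\ge2$ and $0<\delta\le1/21$,*
$$c\,R(m,k,\delta)\le\nu^*(m,\mathcal A_{k,\delta})\le C\,R(m,k,\delta).$$

Both adaptive sampling and the passage to the convex hull are needed for this rate.

**Theorem 5.** *Let $k\ge3$ and $0<\delta\le1/21$. Error probabilities $1/10$ require a budget of at least $c\,m\sqrt k/\delta^2$ in each of the following cases.*

*(a) The problem is (1) with $\mathcal A_{k,\delta}$, and the calls are allocated, possibly at random, before any response is seen.*

*(b) Sampling is adaptive, but the problem is $F'\in\{F_1,\dots,F_m\}$ versus $\min_i\mathrm{TV}(F_i,F')\ge\delta$.*

If in addition $m\le k$ and $\delta\le(m/k)^{1/4}$, adaptivity therefore saves a factor of at least $c\sqrt m$.

### 4.4 Arbitrary notions of difference

The next result goes in the opposite direction to Theorem 3. It assumes no structure on $\mathcal A$, and its constants do not depend on $|\mathcal X|$.

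**Theorem 6.** *Let $n>m$ and $\ell=(m+1)\log\frac{en}{m+1}$. Suppose a two-sample test with $n$ observations has size at most $e^{-5000\ell}$ and power at least $1-e^{-5000\ell}$ against $\mathcal A$. Then*
$$\nu^*(m,\mathcal A)\le40n\,(2+\log(m+1)).$$

If $n_0$ observations give both errors $e^{-m}$, majority voting meets this hypothesis with $n=O(n_0\log(2n_0))$.

As an application, we obtain a distribution-free result for embedded responses.

**Corollary 1.** *Let $\mathcal X\subset[0,1]^s$ be finite, with $s\ge2$, and let $0<\delta\le1/21$. Let $\mathcal A$ consist of the pairs at Wasserstein distance $W_1\ge\delta$ for the sup norm. Then $\nu^*(m,\mathcal A)$ is at most*
$$m\delta^{-2}+m^{1/3}\delta^{-2s/3},$$
*up to a constant depending on $s$ and factors polylogarithmic in $m/\delta$. If $\mathcal X$ contains $\{0,1/N,\dots,1\}^s$ with $N=\lfloor1/(21\delta)\rfloor$, the same expression is a lower bound up to a constant depending on $s$.*

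## 5 Discussion

We have found the optimal order of the budget for comparing a query with all mixtures of a list of rewordings in total variation. No assumption on how the null distributions are spread is needed. For binary responses the order is $m/\delta^2$.

The guarantees concern the listed rewordings. If the list is sampled from a larger population, protection against unlisted rewordings needs a separate coverage argument. Our constants are large, and we report no experiments.

The test in Theorem 6 comes from a minimax argument and is not claimed to be efficient. Theorems 3 and 6 also require different power from the two-sample test, and we do not claim that they match for every $\mathcal A$. Theorem 4 does not rely on Theorem 6.

## Appendix: Proofs of results

We use three standard facts.

**(F1)** Let $Z$ be a martingale started at zero, with increments $d_t$, maximum $Z^*=\max_t|Z_t|$, and predictable variation $s^2=\sum_t\mathbb E[d_t^2\mid\text{past}]$. Then $\mathbb EZ^*\le C\,\mathbb Es$. Moreover,
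$$\mathbb E\phi(Z^*)\le C\,\mathbb E\phi(s)+C\,\mathbb E\phi(\max_t|d_t|)$$
for continuous nondecreasing $\phi$ with $\phi(0)=0$ and $\phi(2y)\le16\phi(y)$ (Burkholder, 1973, Sections 20–21).

**(F2)** Any $N\ge m$ closed half-spaces in $\mathbb R^m$ produce at most $(eN/m)^m$ membership patterns.

**(F3)** If a test rejects with probability $p$ under $\mu$ and at most $e^{-a}$ under $\mu'$, then $\mathrm{KL}(\mu\|\mu')\ge pa-\log2$.

### Proof of Theorem 1

Suppose $F'=F_{w^*}$. Define
$$\Phi(L)=\min_{\lambda>-\min_iL_i}\Big\{m\lambda-\sum_i\log(1-e^{-L_i-\lambda})\Big\}.$$
The minimizer is the $\lambda$ of Step 1. We have $\Phi(0)=2m\log2$ and $\Phi(L)\ge-m\min_iL_i$. Hence $\Psi=\Phi(L)+m\langle w^*,L\rangle$ is nonnegative.

Fix a round, and write $g=\tilde g_t$ and $w=w_t$. Step 4 adds $\sigma=g(X_t')/(12(1+z_j))$ to $L_j$. Put $\omega=z_j(1-e^{-\sigma})$, so that $|\omega|\le2z_j|\sigma|\le1/12$. The update multiplies $1-e^{-L_j-\lambda}$ by $1+\omega>0$. The old $\lambda$ therefore remains feasible, and $\Phi$ increases by at most
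$$-\log(1+\omega)\le-\omega+\omega^2\le-z_j\sigma+4z_j(1+z_j)\sigma^2.$$
The conditional mean of the right side is $-F_wg/24+F_wg^2/72$. The conditional mean increment of $L_i$ is $F_ig/(24m)$. Thus the conditional mean increment of $12\Psi$ is at most
$$-\tfrac12(F_w-F')g+\tfrac16F_wg^2.$$

Next, $1+K_t=(1+K_{t-1})(1+B_tg(X_t))$, and $\log(1+y)\le y-y^2/3$ for $|y|\le1/2$. So the conditional mean increment of $\log(1+K_t)$ is at most
$$\tfrac12(F_w-F')g-\tfrac16F_wg^2.$$
Therefore $\log(1+K_t)+12\Psi$ is a nonnegative supermartingale. It starts at $(24m+1)\log2\le18m$, and Ville's maximal inequality gives the result. ∎

### Proof of Theorem 2

By adding responses of probability zero, we may assume $k\ge m$. This changes $R$ by a factor of at most three. Let $n\ge\Lambda^4R(m,k,\delta)$, where the absolute constant $\Lambda\ge2$ is chosen at the end. No constant $C$ below depends on $\Lambda$.

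Put
$$\gamma=\sqrt{m/r},\qquad\bar\theta=(\sqrt{mr}/n)^{1/2},\qquad\bar v=2\sqrt\gamma,\qquad\psi(y)=\min(|y|,y^2).$$
Since $m\le r\le n$,
$$\theta_x\le\bar\theta\le1/\Lambda,\qquad n\bar\theta^4\le m,\qquad2\bar\theta\le\bar v\le2.\tag{3}$$

*Step 1: the pilot sample.* Let $\rho_x=rF'(x)/(1+Y_x)$. For $Y\sim\mathrm{Bin}(r,p)$,
$$\mathbb E\frac1{1+Y}\le\frac1{rp},\qquad\mathbb E\frac1{(1+Y)(2+Y)}\le\frac1{(rp)^2}.$$
Hence $\mathbb E(\rho_x^2+\rho_x^3)\le3rF'(x)$. With probability at least $19/20$,
$$\sum_x(\rho_x^2+\rho_x^3)\le60r.\tag{4}$$
Condition on such a pilot sample. For the analysis, continue all $n$ rounds even after a rejection.

*Step 2: the signal.* Define the predictable vectors
$$a_t=\tfrac12\sum_{s\le t}F_{w_s},\qquad b_t=\tfrac t2F',$$
$$u_t(x)=\theta_x(a_t-b_t)(x),\qquad v_t(x)=\theta_x^2(a_t+b_t)(x).$$
Then $\xi_t(x)=\theta_xD_t(x)-u_t(x)$ is a martingale. Its increment vector $d_t$ satisfies $\|d_t\|_1\le2\bar\theta$. For any predictable vector $y$,
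$$\mathbb E[\langle y,d_t\rangle^2\mid\text{past}]\le\sum_xy(x)^2(v_t-v_{t-1})(x).\tag{5}$$

Let $\Sigma_t=\sum_x\psi(u_t(x))$. Under the alternative, $\|a_n-b_n\|_1\ge n\delta$ on every path. If the coordinates with $|u_n(x)|>1$ carry at least half of this norm, then
$$\Sigma_n\ge\sqrt{m/n}\cdot n\delta/2\ge\Lambda^2m/2.$$
Otherwise, Cauchy–Schwarz and $\sum_x\theta_x^{-2}\le2nk/\sqrt{mr}$ give
$$\Sigma_n\ge\frac{n\delta^2\sqrt{mr}}{8k}\ge\frac{\Lambda^4m}8.$$
The last inequality uses the second term of $R$ when $r=k$, and the third when $r=n$.

In both cases $\Sigma_n\ge\Lambda m$. Let $T\le n$ be the first time that $\Sigma_t\ge\Lambda m$. Since $\psi$ is 2-Lipschitz, each round changes $\Sigma_t$ by at most $2\bar\theta\le1$. Hence $\Sigma_T\le2\Lambda m$. From now on, $u,v,\xi$ denote the values at $T$.

*Step 3: the variances.* We claim that, on every path,
$$\sum_x\psi(v(x))\le Cm,\qquad\sum_xv(x)\mathbf 1\{v(x)>\bar v\}\le Cm.\tag{6}$$
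There are three kinds of coordinates.

- If $a_T(x)\ge3b_T(x)$, then $v(x)\le2\bar\theta|u(x)|$, and $v(x)>\bar v$ forces $|u(x)|>1$. Both summands are at most $2\bar\theta\psi(u(x))$. These coordinates contribute at most $4m$.
- The coordinates with $\theta_x^2=m/n$ have $\sum v(x)\le m$.
- All others have $v(x)\le2\gamma\rho_x$. By (4), they satisfy $\sum v(x)^2\le240m$ and $\sum v(x)^3/\bar v^2\le120m$.

This proves (6).

*Step 4: expanding the wealth.* Let $h=\log\cosh$. For real $u,\xi$, put $\tau=\tanh u$. Taylor's theorem gives
$$h(u+\xi)=h(u)+\tau\xi+\tfrac12\xi^2(1-\tanh^2\zeta)$$
for some $\zeta$ with $|\tanh\zeta|\le\min(1,|\tau|+|\xi|)$. Treating $|\xi|\le1$ and $|\xi|>1$ separately shows that
$$\tfrac12\xi^2\tanh^2\zeta\le\tau^2/8+3\psi(\xi^2).$$
Also $h(u)\ge\tau^2/2$ and $h(u)\ge\psi(u)/3$. Therefore
$$h(u+\xi)\ge\psi(u)/6+\tau\xi+\tau^2/8+\xi^2/2-3\psi(\xi^2).$$

Apply this coordinatewise in (2), and use $h(\theta_x)\le\theta_x^2/2$. With $\xi^*(x)=\max_{t\le T}|\xi_t(x)|$, we obtain
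$$\log K_T\ge\Lambda m/6-3E_1-E_2/2-E_3,\tag{7}$$
where
$$E_1=\sum_x\psi(\xi^*(x)^2),\qquad E_2=\Big(\sum_{t\le T}\theta_{X_t}^2-\|\xi\|_2^2\Big)_+,\qquad E_3=\big(-\langle\tau,\xi\rangle-\|\tau\|_2^2/8\big)_+.$$
We show that each has mean at most $Cm$.

*Step 5: the term $E_1$.* Apply (F1) to each stopped coordinate with $\phi(y)=\psi(y^2)\le y^4$. By (3), (5) and (6),
$$\mathbb EE_1\le C\,\mathbb E\sum_x\psi(v(x))+C\,\mathbb E\sum_{t\le T}\|d_t\|_1^4\le Cm.$$

*Step 6: the term $E_2$.* Write $\|\xi\|_2^2=2Z+\sum_{t\le T}\|d_t\|_2^2$, where $Z=\sum_{t\le T}\langle\xi_{t-1},d_t\rangle$. Let $p(x)=\max\{F'(x),F_1(x),\dots,F_m(x)\}$. Then $p\le1$ and $\sum_xp(x)\le m+1$. Since
$$d_t(X_t)=\theta_{X_t}\big(B_t-\tfrac12(F_{w_t}-F')(X_t)\big),$$
we have $\|d_t\|_2^2\ge\theta_{X_t}^2(1-p(X_t))$. It follows that
$$\mathbb EE_2\le2\,\mathbb E|Z|+\mathbb E\sum_xp(x)v(x).$$
The last term is at most $Cm$, because $pv\le p+\psi(v)$.

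By (5), the predictable variation of $Z$ is at most $\sum_x\xi^*(x)^2v(x)$. Every vector $y$ satisfies $\|y\|_2\le1+2\sum_x\psi(y(x))$. So (F1), Step 5 and (6) give
$$\mathbb E|Z|\le C\,\mathbb E\big(\|(\xi^*)^2\|_2+\|v\|_2\big)\le Cm.$$

*Step 7: the term $E_3$.* Split $\xi=\xi'+\xi''$, where
$$\xi'(x)=\sum_{t\le T}d_t(x)\mathbf 1\{v_t(x)\le\bar v\}.$$
By (5) and (6), $\mathbb E\|\xi''\|_2^2\le Cm$. Also $-\langle\tau,\xi''\rangle-\|\tau\|_2^2/16\le4\|\xi''\|_2^2$. It remains to bound the positive part of $-\langle\tau,\xi'\rangle-\|\tau\|_2^2/16$.

Let $J=\lceil k/m\rceil$, and round each coordinate of $\tau$ toward zero to a multiple of $1/J$. This does not increase $\|\tau\|_2$. It changes $\langle\tau,\xi'\rangle$ by at most $\|\xi'\|_1/J$, whose mean is at most $k\sqrt{\bar v}/J\le2m$.

The vector $u$ lies in the span of the $m$ fixed vectors $(\theta_x(F_i-F')(x))_x$. The rounded vector is determined by the inequalities $\pm u(x)\ge\operatorname{artanh}(j/J)$ for $1\le j<J$. By (F2), it belongs to a fixed set $\mathcal N\ni0$ with $\log|\mathcal N|\le m\log(2ekJ/m)$.

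For fixed $y\in\mathcal N$, the martingale $\langle y,\xi'\rangle$ has increments bounded by $\bar v$ and predictable variation at most $\bar v\|y\|_2^2$. Using $e^a\le1+a+a^2$ for $|a|\le1$, we get
$$\mathbb E\exp\Big(\frac{-\langle y,\xi'\rangle-\|y\|_2^2/16}{16\bar v}\Big)\le1.$$
Jensen's inequality now gives
$$\mathbb E\max_{y\in\mathcal N}\big(-\langle y,\xi'\rangle-\|y\|_2^2/16\big)\le16\bar v\log|\mathcal N|\le32m\Big(\frac mr\Big)^{1/4}\log\frac{4ek^2}{m^2}.$$
This is at most $Cm$, because $r/m\ge(k/m)^{2/3}$. Hence $\mathbb EE_3\le Cm$.

*Step 8: conclusion.* By (7) and Markov's inequality, $\log K_T\ge(\Lambda/6-C)m$ with conditional probability at least $19/20$. Choose $\Lambda$ so that this exceeds the threshold $180m$. Together with Step 1, the power is at least $9/10$. ∎

### Proof of Theorem 3

Take a test of (1) with budget $\nu=\nu^*(m,\mathcal A)$, and put $r=\lfloor10\nu/m\rfloor$. Let $S$ consist of $\nu$ observations from each of $P$ and $Q$.

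Given a further block $Y$ of $r$ observations, choose $j$ uniformly in $[m]$ and simulate the test. Answer calls to $q_j$ from $Y$, calls to other rewordings from the $P$-part of $S$, and calls to $q'$ from the $Q$-part. Set $\chi(S,Y)=1$ if the test rejects using at most $r$ calls to $q_j$, and $\chi(S,Y)=0$ otherwise.

Let $(P,Q)\in\mathcal A$. If $Y\sim Q^{\otimes r}$, the simulated instance satisfies $H_0$, so $\mathbb E\chi\le1/10$. If $Y\sim P^{\otimes r}$, it satisfies $H_A$, and the law of the uninterrupted run does not depend on $j$. The expected number of calls to $q_j$ is then at most $\nu/m$, so $\mathbb E\chi\ge8/10$.

Let $G(S)\le1$ be the conditional mean of $\chi$ for a $P$-block minus that for a $Q$-block. Since $\mathbb EG(S)\ge7/10$, we have $G(S)\ge1/10$ with probability at least $2/3$.

Keep $S$ fixed. Evaluate $\chi$ on $1600m$ independent pairs consisting of a $P$-block and a $Q$-block, with fresh randomness each time. Reject $P=Q$ if the average difference is at least $1/20$. By Hoeffding's inequality, the size is at most $e^{-2m}$ and the power is at least $\frac23(1-e^{-2m})>0.57$.

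This uses at most $N=16001\nu$ observations from each distribution. Among $4N$ labelled observations, both labels occur at least $N$ times except with probability $2e^{-N/2}$. Accept in the exceptional case. ∎

### Proof of Theorem 4

Theorems 1 and 2 give the upper bound. By Theorem 3, it remains to show that a two-sample test with size $e^{-2m}$ and power $1/2$ needs $n\ge cR(m,k,\delta)$ observations.

Put $d=\lfloor k/2\rfloor$, $N=25n$, $\lambda=N/d$ and $\varepsilon=21\delta$. Use the responses $(j,s)\in[d]\times\{\pm1\}$. Independently draw fair signs $\sigma_j$ and variables $\zeta_j\sim\mathrm{Bernoulli}(\min(\lambda,1))$. Given these, generate independent Poisson counts of the labelled responses $(b,j,s)$, with means
$$\tfrac14\big(\lambda(1+\varepsilon\sigma_jbs)+\zeta_j\big).$$

In random order, these form a Poisson number of observations from a pair $(P,Q)$ with
$$\mathrm{TV}(P,Q)=\frac{N\varepsilon}{N+\sum_j\zeta_j}.$$
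By Markov's inequality, this is at least $\delta$ with probability at least $0.95$. By Chebyshev's inequality, there are at least $n$ observations with conditional probability at least $0.95$.

Apply the test to the first $n$ observations, accepting if there are too few. It rejects with probability at least $0.45$. If $\varepsilon$ is replaced by zero, then $P=Q$, and it rejects with probability at most $e^{-2m}$. Let $\mu_\varepsilon$ be the law of the four counts for one $j$. Independence over $j$ and (F3) give
$$d\,\mathrm{KL}(\mu_\varepsilon\|\mu_0)\ge m/5.\tag{8}$$

Let $\mu^\zeta_\varepsilon$ be the same law given $\zeta_j=\zeta$. The Poisson generating function gives
$$\chi^2(\mu_\varepsilon^\zeta\|\mu_0^\zeta)=\cosh\frac{\lambda^2\varepsilon^2}{\lambda+\zeta}-1\le\cosh(\lambda\varepsilon^2)-1.$$
By convexity and $\mathrm{KL}\le\log(1+\chi^2)$, we get $\mathrm{KL}(\mu_\varepsilon\|\mu_0)\le\min(\lambda\varepsilon^2,\lambda^2\varepsilon^4)$.

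Now suppose $\lambda\le1$, so that $\mu_0\ge\lambda\mu_0^1$. When the total count is at most one, $\mu_\varepsilon^0$ and $\mu_0^0$ agree. When it is $t\ge2$, we have $\mu_0^0/\mu_0^1=e(\lambda/(1+\lambda))^t\le e\lambda^2$. Therefore
$$\chi^2(\mu_\varepsilon\|\mu_0)\le2e\lambda\,\chi^2(\mu^0_\varepsilon\|\mu^0_0)+2\lambda\,\chi^2(\mu^1_\varepsilon\|\mu^1_0)\le8\lambda^3\varepsilon^4.$$
For $\lambda>1$, the bound $\mathrm{KL}\le8\lambda^3\varepsilon^4$ follows from the previous paragraph. So (8) yields
$$m/40\le\min\{N\varepsilon^2,\ N^2\varepsilon^4/d,\ N^3\varepsilon^4/d^2\}.$$
These three inequalities give the three terms of $R$. ∎

### Proof of Theorem 5

Put $d=\lfloor(k-1)/2\rfloor$. Let $F'=Q$ be uniform on $[d]\times\{\pm1\}$, which leaves at least one spare response. For independent fair signs $\sigma_i$, let $P_\sigma(i,s)=(1+2\delta\sigma_is)/(2d)$. Then $\mathrm{TV}(P_\sigma,Q)=\delta$. With $\sigma'$ an independent copy of $\sigma$,
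$$1+\chi^2(\mathbb EP_\sigma^{\otimes r}\|Q^{\otimes r})=\mathbb E\big(1+4\delta^2\langle\sigma,\sigma'\rangle/d\big)^r\le e^{8r^2\delta^4/d}.$$
So these two laws are within total variation $1/2$ whenever $r\le\sqrt d/(4\delta^2)$.

For (a), choose $j$ receiving at most $\nu/m$ calls in expectation. Let $F_j=P_\sigma$, and let all other rewordings always return the spare response. Every mixture is then at distance at least $\delta$ from $Q$.

For (b), let all the $F_i$ be independent copies of $P_\sigma$. Choose $j$ receiving at most $\nu/m$ calls in expectation under this prior.

In both cases, replacing $F_j$ by $Q$ gives a null instance. Consider rejection using at most $r=\lfloor10\nu/m\rfloor$ calls to $q_j$. This event has probability at least $8/10$ before the replacement and at most $1/10$ after it. Hence $r>\sqrt d/(4\delta^2)$. ∎

### Proof of Theorem 6

Write $M=m+1$ and $F_0=F'$. Query $0$ has label $-1$, and the others have label $+1$. In this proof, weights are probability vectors on $\{0,\dots,m\}$ with $w_0=1/2$. Let $G_w$ be the law of the labelled response to a query drawn from $w$. Let $w^\circ$ give each rewording weight $1/(2m)$.

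For laws on $\{\pm1\}\times\mathcal X$, define
$$\Delta(G)=\sum_x\big(\sqrt{G(+1,x)}-\sqrt{G(-1,x)}\big)^2,\qquad h(G,G')=\|\sqrt G-\sqrt{G'}\|_2.$$
The function $\Delta$ is convex, and $h^2(G,G')\le\min\{\mathrm{KL}(G\|G'),\|G-G'\|_1\}$. The triangle inequality and $\mathrm{KL}\le\chi^2$ give, respectively,
$$\sqrt{\Delta(G)}\le\sqrt{\Delta(G')}+\sqrt2\,h(G,G'),\qquad\log2-H_G(B\mid X)\le2\Delta(G),\tag{9}$$
where $H$ denotes entropy.

*Step 1: reduction to a prior.* A test with a fixed budget is a mixture of finitely many decision trees. The tests with Type-II error at most $1/10$ on all alternatives form a compact convex set. By the minimax theorem and the finite intersection property, it suffices to find, for each finitely supported prior on null instances, a member of this set with average Type-I error at most $1/10$.

Fix such a prior on $F=(F_0,\dots,F_m)$. Choose weights $W=W(F)$ with $\Delta(G_W)=0$.

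*Step 2: conditional validity.* Let $\varphi$ be the given two-sample test. Let $\bar\varphi$ be its rejection probability when the responses are held fixed and the labels are independent fair signs. Put $\varphi'=\varphi\,\mathbf 1\{\bar\varphi\le e^{-2500\ell}\}$.

For every response sequence, $\varphi'$ rejects independent fair labels with probability at most $e^{-2500\ell}$. Under $(P,Q)\in\mathcal A$, the unlabelled responses have the same law as under the null with common distribution $(P+Q)/2$. By Markov's inequality, the Type-II error of $\varphi'$ is at most $2e^{-2500\ell}$.

*Step 3: the test.* Put $\kappa=M/n$ and $U=(1-\kappa)W+\kappa w^\circ$. Let $u$ be the posterior mean of $U$, updated after every call. If an observation is impossible under the prior, reject. For $t=1,\dots,n$:

- While some query $i$ has been called fewer than $2nu_i$ times, call it. Let $\mathcal H_t$ be the resulting history and $u^t$ the resulting posterior mean.
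- Draw a query from $u^t$ and call it once.

Choose $T$ uniformly in $[n]$. Round each coordinate of $u^T$ up or down to a multiple of $1/(2n)$, so as to obtain a weight vector $V$. Take the first $2nV_i$ responses to each query $i$, which are already available. Label and randomly shuffle them to form $S=(Z_1,\dots,Z_{2n})$, with $Z_j=(B_j,X_j)$. Apply $\varphi'$ to the first $n$.

*Step 4: the budget.* Under the prior, $u_i$ is a martingale in $[0,1]$, with mean $a_i$, say. Doob's maximal inequality gives
$$\mathbb E\max u_i\le\int_0^1\min(1,a_i/y)\,dy=a_i(1+\log(1/a_i)).$$
Since $\sum_ia_i=1$, the expected number of calls is at most
$$n+M+2n(1+\log M)\le2n(2+\log M).$$
Stop and reject whenever the stated budget would be exceeded. This adds at most $1/20$ to the average Type-I error and cannot increase the Type-II error. Below we analyze the untruncated test.

*Step 5: power.* Let $D=\binom{2n+m}{m}\le e^{3\ell}$, the number of possible count vectors of $2n$ calls. Imagine all responses generated in advance. For a fixed rounded weight vector $v$, form $S(v)$ as in Step 3.

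Its law is that of $2n$ independent draws from $G_v$, conditioned on the query counts being $2nv$. These counts are the multinomial mode, so they have probability at least $1/D$. Thus, for every instance,
$$\mathbb P(V=v,S=s\mid F)\le\mathbb P(S(v)=s\mid F)\le D\,G_v^{\otimes2n}(s).\tag{10}$$
Summing over $v$, the Type-II error is at most $2D^2e^{-2500\ell}<1/10$.

*Step 6: under the prior, a fresh label is hard to predict.* Fix $t$ and put
$$p_i=\mathbb E[F_i\mid\mathcal H_t],\qquad\tilde p_i=\mathbb E[U_iF_i\mid\mathcal H_t]/u_i^t.$$
If query $i$ returns $x$, Bayes' rule multiplies $u_i$ by $\tilde p_i(x)/p_i(x)$.

The potential $-\sum_i\log(u_i/w_i^\circ)$ stays in $[0,M\log(1/\kappa)]$. Each summand increases in conditional expectation, whichever query is called. So the single call following $\mathcal H_t$ increases the potential, in conditional expectation, by at least
$$\sum_iu_i^t\,\mathrm{KL}(p_i\|\tilde p_i)\ge\mathrm{KL}\big(\mathbb E[G_{u^t}\mid\mathcal H_t]\,\big\|\,\mathbb E[G_U\mid\mathcal H_t]\big).$$
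The inequality is data processing. The right side therefore has mean at most $(M/n)\log(n/M)$ at $t=T$.

We also have $\|G_U-G_W\|_1\le2M/n$, $\|G_V-G_{u^T}\|_1\le M/(2n)$, and $\Delta(\mathbb E[G_W\mid\mathcal H_t])=0$. Combining these with (9) gives
$$\mathbb E\,\Delta(\mathbb E[G_V\mid T,\mathcal H_T])\le\frac{6M}n\Big(\frac52+\log\frac nM\Big)\le\frac{15\ell}n.$$
The sample $S$ is a function of $(T,\mathcal H_T)$ and an independent shuffle. By Jensen's inequality,
$$\mathbb E\,\Delta(\mathbb E[G_V\mid Z_{<n}])\le15\ell/n.\tag{11}$$

*Step 7: the labels in $S$ are also hard to predict.* Writing $\mathcal L$ for a law, set
$$e_j=\mathbb E\,\mathrm{KL}\big(\mathcal L(Z_j\mid F,V,Z_{<j})\,\|\,G_V\big).$$
By (10) and the chain rule, $\sum_{j\le2n}e_j\le\log D+H(V\mid F)\le6\ell$. Given $(F,V)$, the sample is exchangeable. Convexity then shows that $e_j$ is nondecreasing, so $e_n\le6\ell/n$.

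By joint convexity, the expected divergence of $\mathcal L(Z_n\mid Z_{<n})$ from $\mathbb E[G_V\mid Z_{<n}]$ is also at most $6\ell/n$. Now (9) and (11) give
$$\mathbb E\,\Delta(\mathcal L(Z_n\mid Z_{<n}))\le(2\cdot15+4\cdot6)\ell/n=54\ell/n.$$

Compare $Z_{\le n}$ with the same responses carrying independent fair labels. By exchangeability and (9), the divergence is
$$n\log2-H(B_{\le n}\mid X_{\le n})\le n\big(\log2-H(B_n\mid X_n,Z_{<n})\big)\le108\ell.$$
By Step 2 and (F3), $\varphi'$ rejects with probability at most $(108\ell+\log2)/(2500\ell)<1/20$. With Step 4, the average Type-I error is at most $1/10$. ∎

### Proof of Corollary 1

Let $J=\lceil\log_2(2/\delta)\rceil$. Let $P_j,Q_j$ be the distributions induced on the $2^{js}$ dyadic cubes of side $2^{-j}$. The dyadic transport bound (Weed and Bach, 2019, Proposition 1) gives
$$W_1(P,Q)\le2^{-J}+\sum_{j=1}^J2^{2-j}\,\mathrm{TV}(P_j,Q_j).$$
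So $W_1(P,Q)\ge\delta$ forces $\mathrm{TV}(P_j,Q_j)\ge\delta_j:=2^j\delta/(8J)$ for some $j$.

Run the test of Diakonikolas et al. quoted in Section 2.3 at every scale, and reject if any of these tests rejects. For $L\ge1$, both errors are at most $e^{-L}$ with
$$n=\Big\lceil C\max_{j\le J}R\big(L+\log(2J),\,2^{js},\,\delta_j\big)\Big\rceil$$
labelled observations.

Each term of $R$ is monotone in $j$, and $\sqrt L\,\delta^{-s/2}\le L+L^{1/3}\delta^{-2s/3}$. Checking the endpoints shows that $n$ is at most $L\delta^{-2}+L^{1/3}\delta^{-2s/3}$, up to a constant depending on $s$ and a power of $J$. Taking $L=C_sm\log(1/\delta)$ with $C_s$ large ensures $L\ge5000\ell$. Theorem 6 then gives the upper bound.

For the lower bound, apply Theorem 4 twice. On two opposite corners of the grid, $W_1=\mathrm{TV}$, which gives order $m\delta^{-2}$. On the whole grid, $W_1\ge21\delta\,\mathrm{TV}$. Taking $k=(N+1)^s$ and separation $1/21$ gives order $m^{1/3}\delta^{-2s/3}$. ∎
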